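# A SHORT PROOF THAT VALUE ITERATION ON A FINITE MARKOV DECISION PROCESS IS ASYMPTOTICALLY PERIODIC

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** A process moves among the states $1,\dots,S$ under the control of actions from a finite set $A$. Action $a$ in state $s$ earns $r(s,a)$ and leads to state $j$ with probability $q(j\mid s,a)$. If a final payment $X_j$ is made on stopping in state $j$, the best expected return from $n$ steps is the vector $T^nX$, where

$$(TX)_s=\max_{a\in A}\Big[r(s,a)+\sum_j q(j\mid s,a)X_j\Big].$$

Nothing is assumed about recurrence or periodicity of the transitions.

The main theorem of Brown ([5], Theorem 4.8) says that there is an integer $N$ such that

$$\lim_n\,[T^{nN+i}0-(nN+i)G]$$

exists for every $i$. Here $G$ is the gain vector of a best stationary policy. We prove this for every final payment $X$, with the single value $N=(2^S)!$ (Theorem 4.2). We also recover the two results that accompany it in [5]. A stationary policy loses only a bounded amount (Theorem 4.1), and an eventually periodic policy loses as little as we please (Corollary 4.3).

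The last step of Brown's Lemma 4.7 is hard to justify as printed. It uses distances to the constant translates of one vector, and these record only the largest and smallest coordinates of the difference. Lanery [8] stated a similar theorem, but according to [1] his argument covers only a special case. Schweitzer and Federgruen [11] gave a complete proof, and found the least period, by analysing the chain structure of the maximal gain policies.

The shortest earlier route known to me has two parts. Kohlberg's invariant half-line [7] removes the linear growth. One then applies the theorem that bounded orbits of sup-norm nonexpansive maps approach periodic orbits (Nussbaum [10], Sine [12]), on which Akian and Gaubert [1] also rely. That theorem contains the difficulty. Its proofs show that the map is an isometry of the limit set, construct a transitive commutative group of isometries there, and bound the size of the set by a combinatorial argument. See [4] and [9] for later versions of the counting.

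We keep the first part, with its proof, and replace the whole of the second by one extremal argument (Lemma 3.1). Once the growth is removed, all returns are nonpositive. Among the limit points of the iteration, consider the largest drop of a coordinate over $N$ further steps, and the highest level from which that drop occurs. This level must have been secured, surely and at no cost, in $N$ steps. By the pigeonhole principle it can also be secured in $2N$ steps, so there is no drop.

The proof uses no theory of Markov chains, no isometries, and no result from the papers cited. Its only tools are compactness, the contraction principle and Cramer's rule. It does not give the least period, or the theorem on general nonexpansive maps.

**2. Preliminaries.** Vectors are compared coordinatewise, and $|X|=\max_s|X_s|$. Let $F$ be the set of functions from states to actions. For $f\in F$ put $L_fX=R_f+Q_fX$, where $(R_f)_s=r(s,f(s))$ and $(Q_f)_{sj}=q(j\mid s,f(s))$.

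As in [5], a policy $\pi=(\dots,f_2,f_1)$ has $n$-step return $V^n(\pi,X)=L_{f_n}\cdots L_{f_1}X$. The stationary policy $(\dots,g,g)$ is written $g^\infty$. Each $L_f$ preserves order, and $L_fX\le TX$ with equality for some $f$. Hence an optimal policy for the final payment $X$ has return $T^nX$ for all $n$.

If $a$ attains the maximum in $(TX)_s$, then $(TX)_s-(TY)_s\le\sum_jq(j\mid s,a)(X-Y)_j$. By symmetry,

$$|TX-TY|\le|X-Y|. \tag{1}$$

The same holds for any operator of this form, whatever the returns and the actions allowed in each state.

The next lemma and its proof by discounting are due in substance to Blackwell [3] and Kohlberg [7].

LEMMA 2.1. *There are $g\in F$ and vectors $G,H$ for which the affine functions of $t$*

$$e_t(s,a)=r(s,a)+\sum_jq(j\mid s,a)(H+tG)_j-H_s-(t+1)G_s$$

*have the following properties.*

(a) *Each $e_t(s,a)$ either is a nonpositive constant or tends to $-\infty$ as $t\to\infty$.*

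(b) *$e_t(s,g(s))=0$ for all $s$ and $t$.*

PROOF. For each positive integer $t$, the map $X\mapsto \frac{t}{t+1}TX$ is a contraction by (1). Its fixed point $X^t$ satisfies $TX^t=(1+1/t)X^t$. Since $|TX^t|\le|T0|+|X^t|$, we have $|X^t|\le t|T0|$.

Choose $g$ with $L_gX^t=TX^t$ for infinitely many $t$, and consider only these $t$. Then

$$[(1+1/t)I-Q_g]X^t=R_g.$$

The matrix is nonsingular because $|Q_gX|\le|X|$ for all $X$. By Cramer's rule each coordinate of $X^t$ is a rational function of $t$. It is also $O(t)$, so there are $G,H$ with

$$X^t=H+tG+o(1),\qquad TX^t=(1+1/t)X^t=H+(t+1)G+o(1).$$

Therefore

$$e_t(s,a)=\Big[r(s,a)+\sum_jq(j\mid s,a)X^t_j-(TX^t)_s\Big]+o(1).$$

The bracket is nonpositive, and it vanishes for $a=g(s)$. As $e_t(s,a)$ is affine in $t$, both assertions follow. ∎

REMARK. Brown takes for $g$ any rule such that $g^\infty$ is optimal for all discount factors $\beta$ near 1. Every such rule is an admissible choice above. Indeed, let $t$ be large, let $\beta=t/(t+1)$, and let $V$ be the discounted return of $g^\infty$. Optimality gives $L_f(\beta V)\le V=L_g(\beta V)$ for all $f$. Hence $X^t=\beta V$ and $L_gX^t=TX^t$.

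**3. Value iteration with nonpositive returns.** In this section each state $s$ has a nonempty set $A(s)\subset A$ of allowed actions, with returns $c(s,a)\le0$, and

$$(UX)_s=\max_{a\in A(s)}\Big[c(s,a)+\sum_jq(j\mid s,a)X_j\Big].$$

For a set $B$ of states, let $\Gamma B$ be the set of states having an allowed action that earns $0$ and leads into $B$ with probability one. The map $\Gamma$ preserves inclusion. For any vector $Y$ and number $m$,

$$Y\ge m\text{ on }B\quad\text{implies}\quad UY\ge m\text{ on }\Gamma B. \tag{2}$$

There are $2^S$ sets of states. So the sequence $B,\Gamma B,\Gamma^2B,\dots$ enters, within $2^S$ steps, a cycle of length at most $2^S$. With $N=(2^S)!$ it follows that

$$\Gamma^{2N}=\Gamma^N. \tag{3}$$

Suppose that $\{U^nX\}$ is bounded, and let $K$ be its nonempty compact set of limit points. Then $UK=K$. Continuity gives $UK\subset K$. Conversely, if $U^{n_k}X\to Y$, then $U$ maps any limit point of $U^{n_k-1}X$ to $Y$.

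LEMMA 3.1. *If $\{U^nX\}$ is bounded, then $Y\le U^NY$ for every $Y\in K$.*

PROOF. Let $\delta$ be the maximum of $(Y-U^NY)_s$ over all $Y\in K$ and all $s$. Among the pairs $(Y,s)$ attaining $\delta$, let $m$ be the maximum of $Y_s$. Both exist by compactness. For $Y\in K$ put

$$M(Y)=\{s:\ Y_s=m,\ (U^NY)_s=m-\delta\}.$$

We claim that

$$M(UY)\subset\Gamma M(Y). \tag{4}$$

Let $s\in M(UY)$, let $a$ attain the maximum in $(UY)_s$, and write $p_j=q(j\mid s,a)$. Then

$$m=c(s,a)+\sum_jp_jY_j,\qquad m-\delta=(U^{N+1}Y)_s\ge c(s,a)+\sum_jp_j(U^NY)_j.$$

Subtraction gives $\delta\le\sum_jp_j(Y-U^NY)_j$. So every $j$ with $p_j>0$ has $(Y-U^NY)_j=\delta$, and therefore $Y_j\le m$. Since $c(s,a)\le0$, the first equation now forces $c(s,a)=0$ and $Y_j=m$ for all these $j$. Thus $a$ earns $0$ and leads surely into $M(Y)$, which proves (4).

Because $U^NK=K$, there are $Y\in K$ and $s$ with $s\in M(U^NY)$. By (4) and (3),

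$$s\in\Gamma^NM(Y)=\Gamma^{2N}M(Y).$$

As $Y=m$ on $M(Y)$, repeated use of (2) gives $(U^{2N}Y)_s\ge m$. But $s\in M(U^NY)$ means that $(U^{2N}Y)_s=m-\delta$. Hence $\delta\le0$. ∎

LEMMA 3.2. *If $\{U^nX\}$ is bounded, then $\lim_nU^{nN+i}X$ exists for every $i\ge0$.*

PROOF. Take $Z\in K$ with the largest sum of coordinates. Since $Z\le U^NZ$ and $U^NZ\in K$, we have $U^NZ=Z$. Given $\epsilon>0$, choose $k$ with $|U^kX-Z|<\epsilon$. By (1), $|U^nX-U^{n-k}Z|<\epsilon$ for all $n\ge k$. So any two terms of $\{U^nX\}$ whose indices are at least $k$ and congruent modulo $N$ differ by less than $2\epsilon$. Each of the subsequences in question is therefore Cauchy. ∎

**4. Return of an optimal policy.** We return to the original process, with arbitrary returns. Take $g,G,H$ from Lemma 2.1, fix $X$, and put $W_n=T^nX-H-nG$. By the definition of $e_n$,

$$(W_{n+1})_s=\max_{a\in A}\Big[e_n(s,a)+\sum_jq(j\mid s,a)(W_n)_j\Big]. \tag{5}$$

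THEOREM 4.1. *For every $X$, the sequences $T^nX-nG$ and $T^nX-V^n(g^\infty,X)$ are bounded. Moreover $G=Q_g^*R_g$, where $Q_g^*$ is the Cesàro limit of the powers of $Q_g$.*

PROOF. For large $n$, Lemma 2.1 gives $\max_ae_n(s,a)=0$ for every $s$. Then (5) gives $|W_{n+1}|\le|W_n|$, so $\{W_n\}$ is bounded.

By Lemma 2.1(b), $L_g^nH=H+nG$. Hence $|L_g^nX-H-nG|\le|X-H|$, which gives the second bound. Taking $X=0$ and dividing by $n$ yields $G=\lim_nn^{-1}\sum_{k<n}Q_g^kR_g$. ∎

THEOREM 4.2. *Let $N=(2^S)!$. For every $X$ and every $i\ge0$,*

$$\lim_n\,[T^{nN+i}X-(nN+i)G]$$

*exists.*

PROOF. Let $A(s)$ consist of the actions for which $e_t(s,a)$ is constant in $t$, and call that constant $c(s,a)$. By Lemma 2.1, $g(s)\in A(s)$ and $c(s,a)\le0$. These data define an operator $U$ as in Section 3.

For $a\notin A(s)$ we have $e_n(s,a)\to-\infty$. Since $\{W_n\}$ is bounded, such an action cannot attain the maximum in (5) once $n$ is large. Thus $W_{n+1}=UW_n$ for all $n$ from some $n_0$ on. Apply Lemma 3.2 to $W_{n_0}$. ∎

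The case $X=0$ is Brown's Theorem 4.8.

COROLLARY 4.3. *For every $X$ and $\epsilon>0$ there is a policy $\pi=(\dots,f_2,f_1)$, with $f_{n+N}=f_n$ for all large $n$, such that $|T^nX-V^n(\pi,X)|<\epsilon$ for all $n$.*

PROOF. Put $Y_n=\lim_kW_{n+kN}$. Then $Y_{n+N}=Y_n$, $Y_{n+1}=UY_n$, and $W_n-Y_n\to0$. Choose $n_1$ with $|W_n-Y_n|<\epsilon/2$ for all $n\ge n_1$.

Take $f_1,\dots,f_{n_1}$ from an optimal policy for $X$. For $n\ge n_1$ let $f_{n+1}(s)\in A(s)$ attain the maximum in $(UY_n)_s$, the choice depending only on $s$ and on $n$ modulo $N$. The vectors $W_n'=V^n(\pi,X)-H-nG$ equal $W_n$ for $n\le n_1$. For $n\ge n_1$ they satisfy

$$W'_{n+1}-Y_{n+1}=Q_{f_{n+1}}(W'_n-Y_n).$$

Hence $|W_n'-Y_n|<\epsilon/2$ for all $n\ge n_1$, and so $|W_n-W_n'|<\epsilon$ for all $n$. ∎

**5. Acknowledgment.** The theorems are not new. The reduction in Section 4 is standard and goes back in essence to [5], as does the proof of Corollary 4.3. Maximum principles are central to [1]. The map $\Gamma$ is the usual predecessor operator, restricted to actions of return zero, and its eventual periodicity is used for other purposes in [6]. The plan of proving monotonicity in time on the limit set, and deducing convergence from it, appears in the work of Barles and Souganidis [2] on Hamilton–Jacobi equations. The contribution here is the proof of Lemma 3.1, which combines the two successive maximizations with (3). I have not found it in the literature.

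## REFERENCES

[1] AKIAN, M. and GAUBERT, S. (2003). Spectral theorem for convex monotone homogeneous maps, and ergodic control. *Nonlinear Anal.* **52** 637–679. arXiv:math/0110108.

[2] BARLES, G. and SOUGANIDIS, P. E. (2000). On the large time behavior of solutions of Hamilton–Jacobi equations. *SIAM J. Math. Anal.* **31** 925–939.

[3] BLACKWELL, D. (1962). Discrete dynamic programming. *Ann. Math. Statist.* **33** 719–726.

[4] BLOKHUIS, A. and WILBRINK, H. A. (1992). Alternative proof of Sine's theorem on the size of a regular polygon in $\mathbb R^n$ with the $\ell_\infty$-metric. *Discrete Comput. Geom.* **7** 433–434.

[5] BROWN, B. W. (1965). On the iterative method of dynamic programming on a finite space discrete time Markov process. *Ann. Math. Statist.* **36** 1279–1285.

[6] DOYEN, L., MASSART, T. and SHIRMOHAMMADI, M. (2013). Limit synchronization in Markov decision processes. arXiv:1310.2935.

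[7] KOHLBERG, E. (1980). Invariant half-lines of nonexpansive piecewise-linear transformations. *Math. Oper. Res.* **5** 366–372.

[8] LANERY, E. (1967). Étude asymptotique des systèmes markoviens à commande. *Rev. Française Informat. Recherche Opérationnelle* **1** 3–56.

[9] LEMMENS, B. and SCHEUTZOW, M. (2005). On the dynamics of sup-norm non-expansive maps. *Ergodic Theory Dynam. Systems* **25** 861–871.

[10] NUSSBAUM, R. D. (1990). Omega limit sets of nonexpansive maps: finiteness and cardinality estimates. *Differential Integral Equations* **3** 523–540.

[11] SCHWEITZER, P. J. and FEDERGRUEN, A. (1977). The asymptotic behavior of undiscounted value iteration in Markov decision problems. *Math. Oper. Res.* **2** 360–381.

[12] SINE, R. (1990). A nonlinear Perron–Frobenius theorem. *Proc. Amer. Math. Soc.* **109** 331–336.
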